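# Minimax Berry–Esséen rates for the asymptotic variance of general Gaussian sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider centered Gaussian sequences, not necessarily stationary, whose variances approach a limit $f$ at speed $i^{-\alpha}$ and whose covariances are $O(|i-j|^{-\beta})$, with $\alpha,\beta>1/2$. Douissi, Es-Sebaiy and Viens proved Berry–Esséen bounds for the empirical second moment of such sequences. We find the best worst-case bound that any root-$n$ estimator of $f$ can satisfy, in Kolmogorov or total variation distance, when randomization and a sufficiently large constant factor in the standard error are allowed. With a data-driven normalization its exact order is $n^{1/2-\alpha}+n^{1-2\beta}$. With a normalization that may depend on the unknown law it is $n^{1/2-\alpha}+n^{3/2-3\beta}\Lambda_n$, where $\Lambda_n$ is $1$, $\log\log n$ or $(\log n)^{\beta-1}$ according as $\beta<1$, $\beta=1$ or $\beta>1$. Thus the known long-memory term cannot be removed by changing the estimator, but the rate $n^{-1/2}$ is not a barrier. At $\beta=1/2$, every sequence of estimators fails the root-$n$ central limit theorem for some law under which the empirical second moment is root-$n$ consistent.

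**Key words:** Berry–Esséen bound; minimax lower bound; non-stationary Gaussian sequence; long memory; studentization.

## 1 Introduction

This paper asks how close to normal an estimator of the asymptotic variance $f$ of a Gaussian sequence can be, when only upper bounds on its bias and memory are known.

The question comes from Douissi, Es-Sebaiy and Viens [DEV]. They study $\hat f_n=n^{-1}\sum_{i\le n}X_i^2$ and replace stationarity by the bound $|E[X_iX_j]|\le C|i-j|^{-\beta}$. Write $v_n=n\operatorname{Var}\hat f_n$, and suppose it has a positive limit. Their Theorem 6 bounds the Wasserstein distance to the limiting normal law by a bias term, a variance term $|v_n-\lim v_n|$, and a memory term. The last is $n^{3/2-3\beta}$ for $1/2<\beta<2/3$, and $n^{-1/2}$ for $\beta>2/3$. On the Hurst scale, $\beta=2-2H$.

Sharp rates for $\hat f_n$ in stationary models were studied in [BBNP], [NP15], [NV] and [EV]. For the fractional Ornstein–Uhlenbeck process, [TLYYC] obtains the Kolmogorov bound $\max(n^{-1/2},n^{4H-3})$ for the moment estimator when $H<3/4$. Each of these results concerns a given estimator.

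The closest lower bounds we know are those of Cai, Lu and Zhang [CLZ, Proposition 2.4] and Jirak and Wu [JW, Proposition 9.1]. They treat short-memory stationary data and allow any data-based denominator, but the numerator is the sample mean. Uniform coverage bounds for confidence intervals were studied earlier in [HJ]. Here the numerator is arbitrary too, and we also allow the denominator to depend on the true law. The findings are as follows.

1. Bias, variance and memory each impose a cost on every root-$n$ estimator, in the worst case over the class defined in Section 3.

   (a) The costs are $n^{1/2-\alpha}$, $n^{1-2\beta}$ and $n^{3/2-3\beta}\Lambda_n$. The second is paid only when the normalization is computed from the data.

   (b) For every sequence of estimators, a single law forces an error of order at least $n^{3/2-3\beta}$ along a subsequence, under any deterministic root-$n$ normalization. This includes $\beta=1/2$, so the threshold $H=3/4$ belongs to the problem itself.

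2. For $\alpha,\beta>1/2$ there is no other cost.

   (a) We construct estimators attaining these orders in total variation. The usual changes of regime at $H=5/8$ and $H=2/3$ disappear.

   (b) These estimators are randomized and use the constants of the class. Their standard error exceeds that of $\hat f_n$ by a bounded factor, which we do not optimize.

The lower bounds exploit the absence of stationarity. Multiplying the observations by arbitrary signs preserves the hypotheses of [DEV]. With random signs, a long-range component looks like a small, skewed, random change of $f$, and every estimator inherits its variance and skewness.

Several tools are borrowed. Random-sign priors are standard in minimax testing [IS], and our integration by parts is that of the van Trees inequality [GL]. The construction uses unbiased estimators of powers of a mean [H], the positive part of a signed kernel as in [LBP], and an analogue of the flat-top windows of [PR].

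Section 2 gathers standard facts and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds. Section 6 returns to an example of [DEV], and the Appendix proves one deterministic lemma.

## 2 Preliminaries

Throughout, $N$ is standard normal, with density $\phi$ and distribution function $\Phi$, and $D=-d/dx$. Positive constants $c,C$ may change from line to line, and $n$ is always large enough. See [NP12] for the facts on Wiener chaos.

- **Distances.** We have $d_{Kol}\le d_{TV}$. Moreover, $|Eg(Y)-Eg(Y')|$ is at most $d_{Kol}(Y,Y')$ times the total variation of $g$.

- **Hermite polynomials.** They are defined by $H_k\phi=D^k\phi$, and $\|D^k\phi\|_1\le\sqrt{k!}$. If $\phi_G$ is the standard normal density on $\mathbb R^G$ and $a=(a_1,\dots,a_k)$, set $H_a\phi_G=(-1)^k\partial_{a_1}\cdots\partial_{a_k}\phi_G$. Then $\sum_aM_aH_a$ lies in the $k$th chaos. For symmetric $M$, its inner product with $\sum_aM'_aH_a$ is $k!\sum_aM_aM'_a$.

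- **Mehler's formula.** The density of $\mathcal N(\sqrt b\,\eta,1-b)$ relative to $\phi$ is $\sum_mb^{m/2}H_m(\eta)H_m(x)/m!$. Also, for $|b|<1$,
$$\sum_mb^mH_m(\eta)^2/m!=(1-b^2)^{-1/2}e^{b\eta^2/(1+b)}.$$
Let $u$ and $w$ be the even and odd parts in $x$ of that density. Applying the identity at $\pm b$ gives, in $L^2(\phi)$ and for $0\le b\le1/2$,
$$\|u\|_2^2\le e^{b^2(1+\eta^4)},\qquad \|w\|_2^2\le Cb\eta^2\quad\text{(the latter if }b\eta^2\le1).\tag{1}$$

- **Quadratic forms.** For independent copies $N_i$ of $N$ and $p\ge2$, Bernstein's inequality gives
$$\Big\|\sum\lambda_i(N_i^2-1)\Big\|_p\le C\sqrt p\,\Big(\sum\lambda_i^2\Big)^{1/2}+Cp\max|\lambda_i|.\tag{2}$$

- **Bounded substitutes.** Let $F$ be a polynomial of degree at most $3$ in a standard Gaussian vector. There is a function $A$ of that vector, with $|A|\le C\|F\|_2$, whose orthogonal projection on these polynomials is $F$. Indeed, by hypercontractivity their $L^1$ and $L^2$ norms are equivalent, uniformly in the dimension. The Hahn–Banach theorem then extends $Q\mapsto E[FQ]$ to $L^1$ with norm at most $C\|F\|_2$.

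## 3 General context and main results

Fix $L>0$, $\alpha\in(1/2,\infty]$ and $\beta\ge1/2$. Let $\mathcal G(\alpha,\beta)$ be the set of laws $P$ of centered Gaussian sequences $(X_i)_{i\ge1}$ such that, for some $f=f(P)\in[1,2]$:

**(A1)** $|E[X_i^2]-f|\le Li^{-\alpha}$ for all $i$. For $\alpha=\infty$ this means $E[X_i^2]=f$.

**(A2)** $|E[X_iX_j]|\le L|i-j|^{-\beta}$ for all $i\ne j$.

A *statistic* is a measurable function of $X_1,\dots,X_n$ and of an independent auxiliary random variable with known law. Fix $K\ge1$ and let $d$ be $d_{Kol}$ or $d_{TV}$. For statistics $T$ and $S>0$, the *studentized* and *oracle* errors are
$$\Delta^{st}(P)=d\Big(\frac{\sqrt n(T-f)}{S},N\Big),\qquad \Delta^{or}(P)=\min_{1/K\le s\le K}d\Big(\frac{\sqrt n(T-f)}{s},N\Big).$$
Set
$$\mathcal R_n^{st}=\inf_{T,S}\sup_{P\in\mathcal G(\alpha,\beta)}\Delta^{st}(P),\qquad \mathcal R_n^{or}=\inf_T\sup_{P\in\mathcal G(\alpha,\beta)}\Delta^{or}(P).$$
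The first infimum is over pairs with $P(S\le K)\ge1/2$ throughout the class. Finally, put
$$\Lambda_n=\begin{cases}1&\text{if }\beta<1,\\ \log\log n&\text{if }\beta=1,\\ (\log n)^{\beta-1}&\text{if }\beta>1.\end{cases}$$

**Theorem 1.** *Let $\alpha,\beta>1/2$. There is $K_0=K_0(L,\beta)$ such that, for every fixed $K\ge K_0$ and for both distances, as $n\to\infty$,*
$$\mathcal R_n^{st}\asymp n^{\frac12-\alpha}+n^{1-2\beta},\qquad \mathcal R_n^{or}\asymp n^{\frac12-\alpha}+n^{\frac32-3\beta}\Lambda_n .$$
*The implied constants depend on $L,\alpha,\beta,K$. The lower bounds hold for every $K\ge1$.*

**Theorem 2.** *Let $\beta\ge1/2$ and let $(T_n)$ be any sequence of estimators. There is $P\in\mathcal G(\infty,\beta)$ such that, for every deterministic sequence $(s_n)$ bounded away from $0$ and $\infty$,*
$$\limsup_{n\to\infty}\ n^{3\beta-\frac32}\,d_{Kol}\Big(\frac{\sqrt n(T_n-f)}{s_n},N\Big)>0 .$$
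*Under $P$ the sequence $v_n$ is bounded, and $v_n\to2f^2$ if $\beta>1/2$.*

Some comments may help in reading these statements.

- The bound $K$ expresses the root-$n$ requirement. Without it, adding a very large Gaussian noise would make the errors arbitrarily small.
- An error $o(n^{-1/2})$ is attainable exactly when $\alpha>1$ and $\beta>3/4$ in the studentized problem, and when $\alpha>1$ and $\beta>2/3$ in the oracle problem.
- For $\beta>1/2$, the law in Theorem 2 satisfies all four hypotheses $(\mathcal H1)$–$(\mathcal H4)$ of [DEV].

From now on, $\varepsilon=n^{1/2-\beta}$ and $\varepsilon_0=n^{1/2-\alpha}$.

## 4 Lower bounds

In this section $d=d_{Kol}$ and $t_0=\min(L,1)/6$. A law for $n$ observations of variance $f$ is extended to a sequence by appending independent $\mathcal N(0,f)$ variables.

### 4.1 Hiding the memory

Let $A=(a_{ij})$ be positive semidefinite of size $n$, with constant diagonal $b\le1/2$. For $\sigma\in\{\pm1\}^n$, let $P_{f,A,\sigma}$ be the centered Gaussian law with variances $f$ and off-diagonal covariances $f\sigma_i\sigma_ja_{ij}$. Write $P_f$ when $A=0$, and $E_\sigma$ for the uniform average over signs. Put $\zeta_i=X_i^2/f-1$ and $\zeta_I=\prod_{i\in I}\zeta_i$.

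**Lemma 3.** *For every statistic $g$ with $|g|\le1$,*
$$E_\sigma E_{f,A,\sigma}\,g=E_f\Big[g\Big(1+\frac12\sum_{i<j}a_{ij}^2\zeta_i\zeta_j+\sum_{i<j<l}a_{ij}a_{jl}a_{li}\zeta_i\zeta_j\zeta_l\Big)\Big]+O(n^2b^4).\tag{3}$$
*If $b\le1/n$, then also*
$$\operatorname{Var}_\sigma\big(E_{f,A,\sigma}\,g\big)\le Cb^2n^{1/4}+Cne^{-n^{1/8}/2}.\tag{4}$$
*The constants are universal.*

**Proof.** We may take $f=1$ and $b>0$, and average out the auxiliary variable. Write $X_i=\sqrt{1-b}\,N_i+\sqrt b\,\sigma_i\eta_i$, where $\eta\sim\mathcal N(0,A/b)$ is independent of the $N_i$. Given $\eta$ and $\sigma$, the likelihood ratio relative to $P_1$ is $\prod_i(u_i+\sigma_iw_i)$, with $u_i,w_i$ as in (1). Its average over $\sigma$ is
$$\prod_iu_i=\sum_{k\ge0}b^kF_k,\qquad F_k=\sum_{j_1+\dots+j_n=k}\ \prod_i\frac{H_{2j_i}(\eta_i)H_{2j_i}(x_i)}{(2j_i)!}.$$

For fixed $\eta$ the $F_k$ are orthogonal. Let $M^2=\sum_i(1+\eta_i^4)$. Applying (1) with $1/M$ in place of $b$ gives $\|F_k\|_2\le\sqrt e\,M^k$. Hence
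$$\Big\|\prod_iu_i-\sum_{k\le3}b^kF_k\Big\|_{L^1(P_1)}\le C(bM)^4 .$$
For $bM\le1/2$ this follows by summing the tail of the series. For $bM>1/2$ it follows from $\|\prod u_i\|_1=1$ and the triangle inequality.

Now average over $\eta$, using $EM^4\le Cn^2$. Among the Hermite products in $\eta$ occurring in $F_1,F_2,F_3$, only two types can have nonzero mean:
$$E[H_2(\eta_i)H_2(\eta_j)]=\frac{2a_{ij}^2}{b^2},\qquad E[H_2(\eta_i)H_2(\eta_j)H_2(\eta_l)]=\frac{8a_{ij}a_{jl}a_{li}}{b^3}.$$
This proves (3).

For (4), let $\Omega=\{\max\eta_i^2\le n^{1/8}\}$, whose complement has probability at most $ne^{-n^{1/8}/2}$. For $I\subset\{1,\dots,n\}$, set
$$F_I=E_\eta\Big[1_\Omega\prod_{i\in I}w_i\prod_{i\notin I}u_i\Big].$$
These functions are orthogonal, having different parities. They vanish for odd $|I|$, by the symmetry $\eta\mapsto-\eta$. By (1), $\|F_I\|_2^2\le C(Cbn^{1/8})^{|I|}$.

The contribution of $\Omega$ to $E_{1,A,\sigma}g$ is $\sum_I\langle g,F_I\rangle\prod_{i\in I}\sigma_i$. By Bessel's inequality its variance is at most $\max_{|I|\ge2}\|F_I\|_2^2\le Cb^2n^{1/4}$. ∎

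The sums in (3) act like derivatives in $f$. To make this precise, fix an integer $m\ge0$, a positive definite $m\times m$ correlation matrix $\Sigma_0$, and a smooth probability density $\pi$ with compact support in $(1,2)$. Only Theorem 2 needs $m>0$.

Under $\mathbb P$, let $f$ have density $\pi$ and, given $f$, let the data have law $\mathcal N(0,f(\Sigma_0\oplus I_{n-m}))$. All indices in the following sums exceed $m$. For $0\le k\le2$ and $|c_I|\le1$, put
$$\Theta=n^{-k/2}\sum_{|I|=k}c_I\zeta_I,\qquad \Theta^+=n^{-(k+1)/2}\sum_{|I|=k}c_I\zeta_I\sum_{l\notin I}\zeta_l .$$
Write $W=\sqrt n(T-f)/S$, with $S=1$ in the oracle problem.

**Lemma 4.** *Let $h$ be bounded and Lipschitz, and let $Y$ be a statistic with $Y$ and $Y/S$ bounded. For each fixed integer $p\ge0$,*
$$\mathbb E[f^pYh(W)\Theta^+]=2\,\mathbb E[f^{p+1}YS^{-1}h'(W)\Theta]+O\big(\|Y\|_\infty\|h\|_\infty n^{-1/2}\big).\tag{5}$$
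*The constant depends only on $\pi,m,p$.*

**Proof.** Let $p_f$ be the density of the data. Then $2f\partial_f\log p_f=\sum_l\zeta_l+\xi_0$, where $\xi_0$ is a centered $\chi^2_m$ variable depending on the first $m$ observations. Since $f\partial_f\zeta_i=-\zeta_i-1$,
$$\frac{2f\,\partial_f(\Theta p_f)}{p_f}=\sqrt n\,\Theta^++\xi_0\Theta+n^{-k/2}\sum_Ic_I\sum_{i\in I}(\zeta_i^2-2\zeta_i-2)\zeta_{I\setminus\{i\}}.$$
The last two terms are bounded in $L^2$: since $\zeta_i^2-2\zeta_i-2$ is centered, different sets $I$ give orthogonal summands. Multiply by $n^{-1/2}\pi(f)f^pYh(W)p_f$, and integrate by parts in $f$, using $\partial_fW=-\sqrt n/S$. ∎

Let $\mathcal E_k=n^{-k/2}\sum_{|I|=k}\zeta_I$, so that $\mathcal E_k^+=(k+1)\mathcal E_{k+1}$. Fix $s_0>0$ and a Schwartz function $h$. Iterating (5) gives, for $k\le3$ and uniformly in $(T,S)$,
$$\mathbb E[h(W)\mathcal E_k;\,S\ge s_0]=\frac{2^k}{k!}\,\mathbb E[f^kS^{-k}h^{(k)}(W);\,S\ge s_0]+O(n^{-1/2}).\tag{6}$$
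Taking instead $\Theta=Y=S=1$ and $h(x)=\max(-a,\min(x,a))$ in (5), and using $\|\mathcal E_1\|_2\le\sqrt2$, gives
$$\mathbb P(\sqrt n\,|T-f|\le a)\le a\qquad(a>0).\tag{7}$$

### 4.2 The three powers of $n$

Let $\mathcal F_n$ consist of the product laws $\mathcal N(0,f\Sigma_0)\otimes P_{f,A,\sigma}$. Here $f\in\operatorname{supp}\pi$, the signs are arbitrary, and $A$ has size $n-m$ and all entries equal to $tn^{-\beta}$, with $0\le t\le t_0$. For $m=0$ these laws belong to $\mathcal G(\infty,\beta)$.

**Proposition 5.** *Let $\beta\ge1/2$. There is $c=c(K,L)>0$ such that, for $n\ge n_0(K,L,\pi,m)$:*

*(i) every $T$ satisfies $\sup_{\mathcal F_n}\Delta^{or}>c\,\varepsilon^3$;*

*(ii) every $(T,S)$ with $P(S\le K)\ge1/2$ on $\mathcal F_n$ satisfies $\sup_{\mathcal F_n}\Delta^{st}>c\,\varepsilon^2$.*

**Proof.** Let $\delta$ be the supremum in question. Since $\varepsilon\le1$, we may assume that $\delta$ is below a small constant depending on $K$. Let $\Psi(t)$ be the expectation of $h(W)$, averaged over $\sigma$ and $f\sim\pi$. By (3),
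$$\Psi(t)=\Psi(0)+a_2(t\varepsilon)^2+a_3(t\varepsilon)^3+O\big(\|h\|_\infty(t\varepsilon)^4\big),\tag{8}$$
where $a_2=\frac12\mathbb E[h(W)\mathcal E_2]$ and $a_3=\mathbb E[h(W)\mathcal E_3]$ are $O(\|h\|_\infty)$.

(i) Take $h=\phi'$. Then
$$Eh(sN)=0,\qquad Eh'''(sN)=3(2\pi)^{-1/2}(1+s^2)^{-5/2}.$$
Thus $|\Psi(t)|\le C\delta$ for all $t\le t_0$, and (6) gives
$$a_3=\tfrac43\,\mathbb E[f^3h'''(W)]+O(n^{-1/2})\ge c_K>0.\tag{9}$$
For $t\le t_0/2$ it follows that
$$C\delta\ge\Psi(2t)-4\Psi(t)+3\Psi(0)\ge4c_K(t\varepsilon)^3-C(t\varepsilon)^4 .$$
A small fixed $t$ proves (i).

(ii) Let $h_0$ be smooth, compactly supported and equal to $x^2/2$ on $[-1,1]$. For a large $M$, take $h(x)=M^2h_0(x/M)$ and $s_0=M^{-6}$. Then $|h|\le CM^2$, $|h''|\le C$, and $h''=1$ on $[-M,M]$.

If $\delta\le e^{-M^2/2}$, then $\mathbb P(|W|>M)\le3e^{-M^2/2}$. By (7),
$$\mathbb P(S<s_0)\le\mathbb P(|W|>M)+M^{-5}\le CM^{-5}.$$
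Use (6) on $\{S\ge s_0\}$ and the Cauchy–Schwarz inequality on its complement. This gives
$$a_2\ge K^{-2}\big(\tfrac12-CM^{-5}\big)-CM^{12}e^{-M^2/2}-CM^{-1/2}-O(n^{-1/2}).$$
Fix $M=M(K)$ so that $a_2\ge K^{-2}/4$ for large $n$. Both $\Psi(t)$ and $\Psi(0)$ are within $\|h'\|_1\delta$ of $Eh(N)$. So (8), with a small fixed $t$, proves (ii). ∎

Part (i) compares laws only through the Lipschitz functions $h$ and $h'''$. It therefore also holds in the Wasserstein distance used in [DEV].

**The bias term.** Let $\alpha<\infty$ and $f'=1+Ln^{-\alpha}$. Let $P'$ be the i.i.d. law with variance $f'$. Let $P$ have independent coordinates, of variance $f'$ up to time $n$ and $1$ afterwards. Both lie in $\mathcal G(\alpha,\beta)$ and give the data the same law, but $f(P)=1$ and $f(P')=f'$. Suppose both errors are at most $\delta$.

In the oracle problem,
$$\tfrac12-\delta\le P(T\le1)\le\Phi(-L\varepsilon_0/K)+\delta .$$
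In the studentized problem, with $W=\sqrt n(T-f')/S$,
$$2\delta\ge E[\Phi(W+L\varepsilon_0/S)-\Phi(W)]\ge c\,\varepsilon_0\,P(|W|\le2,\ S\le K)\ge c\,\varepsilon_0(0.45-2\delta).$$
In both cases $\delta\ge c\,\varepsilon_0$.

### 4.3 The logarithmic factor

**Proposition 6.** *If $\beta\ge1$, every $T$ satisfies $\sup_{\mathcal G(\infty,\beta)}\Delta^{or}\ge c\,\varepsilon^3\Lambda_n$.*

**Proof.** Call the supremum $\delta$. We may assume $\delta\le\varepsilon^{5/2}$. Note that $\varepsilon\le n^{-1/2}$. Take $m=0$, $h=\phi'$ and $b=t_0n^{-\beta}$.

Let $q$ run over the powers of two with $1\le q\le c_1\log n$, where $c_1\le1$ will be chosen last. Let $\Gamma_q$ be the matrix with entries $1\{\lceil qi/n\rceil=\lceil qj/n\rceil\}$, and put
$$\Theta_q=n^{-1}\sum_{i<j}(\Gamma_q)_{ij}\zeta_i\zeta_j .$$

*Step 1: superposing scales.* For $t,t'\in[0,1]$, consider
$$A=b\Big(t\,\Gamma_1+t'\sum_qq^\beta\Gamma_q\Big).$$
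Since $(\Gamma_q)_{ij}=1$ implies $q<n/|i-j|$, we have $|a_{ij}|\le3t_0|i-j|^{-\beta}$. So the laws $P_{f,A,\sigma}$ are in the class.

Average (3) over $f$, with $g=h(W)$. The main term is a cubic polynomial in $(t,t')$, bounded on $[0,1]^2$ by $C\delta+C\varepsilon^4(\log n)^{4\beta}$. Each of its coefficients obeys the same bound, up to a constant. The coefficient of $t^2t'$ gives
$$\varepsilon^3\sum_qq^\beta\,\mathbb E[h(W)\Theta_q^+]\le C\delta+o(\varepsilon^3).\tag{10}$$

*Step 2: to second order, only the scale changes.* Fix $f$ and $q$. Let $s$ and $s_\sigma$ be minimizing scales for $P_f$ and $P_{f,b\Gamma_q,\sigma}$. Let $g$ be $h'$ or the indicator of a half-line, and put $\gamma_g(x)=Eg(xN)$. On $[1/K,K]$, $\gamma_g''$ is bounded uniformly in $g$.

For $g=1_{(1,\infty)}$, the derivative $\gamma_g'$ is bounded below by a positive constant on that interval. Hence (3) and (4) yield
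$$E_\sigma(s_\sigma-s)^2\le C(\delta^2+\varepsilon^4+\varepsilon^2n^{-3/4})\le C\varepsilon^2n^{-3/4}.$$
For every $g$ as above, (3) and Taylor's formula now give
$$\tfrac12t_0^2\varepsilon^2E_f[g(W)\Theta_q]=E_\sigma\gamma_g(s_\sigma)-\gamma_g(s)+O(\delta+\varepsilon^3)=\gamma_g'(s)E_\sigma(s_\sigma-s)+O(\varepsilon^2n^{-1/4}).$$
Put $\Xi=\Theta_q-\Theta_1/q$. Applying this to $q$ and to $1$, we find a number $\theta$, independent of $g$, with
$$E_f[g(W)\Xi]=\theta\,\gamma_g'(s)+O(n^{-1/4}).\tag{11}$$

*Step 3: the normal tail constrains $\theta$.* The Cauchy–Schwarz inequality over the $q$ blocks gives
$$2n\Theta_q\ge q^{-1}\Big(\sum\zeta_i\Big)^2-\sum\zeta_i^2 .$$
Hence $\Xi\ge-(2n)^{-1}\sum\zeta_i^2$, and this lower bound is $-1+O(n^{-1/2})$ in $L^2$.

Take $g=1_{(\lambda s,\infty)}$ in (11), with $\lambda=\frac12\sqrt{\log n}$. Then
$$\theta\lambda\phi(\lambda)/s\ge-(1-\Phi(\lambda))-Cn^{-1/4}\ge-\phi(\lambda)/\lambda-Cn^{-1/4}.$$
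As $\phi(\lambda)\asymp n^{-1/8}$, we get $\theta\ge-C/\log n$.

For $g=h'$, the function $\gamma_g(x)=-(2\pi)^{-1/2}(1+x^2)^{-3/2}$ has a positive bounded derivative. So (11) gives $E_f[h'(W)\Xi]\ge-C/\log n$, uniformly in $f$ and $q$.

*Step 4: conclusion.* By (5), (9) and $\Theta_1^+=3\mathcal E_3$,
$$\mathbb E[h(W)\Theta_q^+]=\frac{3a_3}{q}+2\,\mathbb E[fh'(W)\Xi]+O(n^{-1/2})\ge\frac{3c_K}{q}-\frac{C}{\log n}.$$
The constants do not depend on $c_1$, so the right side is at least $c_K/q$ when $c_1$ is small. Insert this in (10) and use $\sum_qq^{\beta-1}\asymp\Lambda_n$. ∎

Propositions 5 and 6, with the bias argument, prove the lower bounds of Theorem 1.

### 4.4 Proof of Theorem 2

We use nested intervals, in the spirit of the category argument of [CLZ]. Let $(K_j)$ list every positive integer infinitely often. Start with $n_0=0$, an empty correlation matrix and $I_0=[1,2]$.

At stage $j$, apply Proposition 5(i) with $K=K_j$, $m=n_{j-1}$, the correlation matrix already built, and $\pi$ supported in the interior of $I_{j-1}$. We obtain $n_j>n_{j-1}$, a new diagonal block and an interior point $f_j$ at which
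$$\Delta^{or}>c(K_j,L)\,n_j^{3/2-3\beta}.$$
For a fixed positive definite correlation matrix, the law of the data is continuous in $f$ in total variation. So $\Delta^{or}$ is continuous in $f$, and the inequality holds on a closed interval $I_j\subset I_{j-1}$ of positive length.

Choose $f\in\bigcap I_j$, and let $P$ have variance $f$ and the infinite block-diagonal correlation matrix just constructed. Covariances inside block $j$ are at most $Ln_j^{-\beta}$ in absolute value, so $P\in\mathcal G(\infty,\beta)$. Moreover,
$$\sum_{l\ne i}(E[X_iX_l])^2\le L^2i^{1-2\beta}.$$
Since $v_n=2n^{-1}\sum_{i,l\le n}(E[X_iX_l])^2$, the assertions on $v_n$ follow. Finally, $(s_n)$ stays in $[1/K,K]$ for some integer $K$, and $K_j=K$ infinitely often. ∎

## 5 Estimators attaining the bounds

Let $\alpha,\beta>1/2$. We treat both problems together, with $k=2$ for the studentized one and $k=3$ for the oracle one. Put $\delta_2=\varepsilon^2$ and $\delta_3=\varepsilon^3\Lambda_n$. All estimates are uniform over $\mathcal G(\alpha,\beta)$.

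### 5.1 Removing the short-range dependence

Let $G=2^J\in[6\beta\log n,12\beta\log n)$, $B=G^{10}$ and $\ell=\lfloor n/(8GB)\rfloor$. For $0\le a<G$ and $0\le b<B$, the $b$th *block* of the $a$th *group* is
$$I_{a,b}=\{n-(4Ba+2b)\ell-i:\ 0\le i<\ell\}\subset(n/2,n].$$
Indices in different blocks are at least $\ell$ apart. Indices in groups $a\ne a'$ are at least $n|a-a'|/(8G)$ apart. For a constant $\kappa\ge1$, set
$$\tau=\kappa\sqrt{G/n},\qquad \mu=f/\tau,\qquad Y_{a,b}=\frac1{\tau\ell}\sum_{i\in I_{a,b}}X_i^2 .$$

We first show that $\kappa=\kappa(L,\beta)$ can be chosen so that, for every set $\mathcal S$ of blocks and $2\le p\le4GB$,
$$\Big\|\Big(\sum_{\mathcal S}(Y_{a,b}-\mu)^2\Big)^{1/2}\Big\|_p\le\frac1{200}\sqrt{B(|\mathcal S|+p)}.\tag{12}$$

Let $\Sigma$ be the covariance matrix of the data. Its rows have bounded $\ell^2$ norms, and $\|\Sigma\|_{op}\le C\sum_{j\le n}j^{-\beta}\le Cn^{1/2-c}$. For $\theta\in\mathbb R^{\mathcal S}$, the Gaussian quadratic form $\tau\ell\sum\theta_{a,b}Y_{a,b}$ therefore has eigenvalues satisfying
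$$\sum\lambda_i^2\le C\ell|\theta|^2,\qquad\max|\lambda_i|\le Cn^{1/2-c}|\theta| .$$
Now use (2), the bound $\tau^2\ell\ge\kappa^2/(16B)$, and (A1) for the mean. We get
$$\Big\|\sum\theta_{a,b}(Y_{a,b}-\mu)\Big\|_p\le C\kappa^{-1}\sqrt{Bp}\,|\theta| .$$
Average the $p$th power over a standard Gaussian $\theta$. Since $\|N\|_p\ge c\sqrt p$ and $\||\theta|\|_p\le C\sqrt{|\mathcal S|+p}$, (12) follows for large $\kappa$.

For $y\in\mathbb R^B$, with mean $\bar y$, define
$$U_p(x)=\binom Bp^{-1}\sum_{|I|=p}\prod_{b\in I}(y_b-x),\qquad \mathcal K_x(z)=\sum_{p=0}^B\frac{U_p(x)}{p!}\,(D^p\phi)(z-x).$$
Each $\mathcal K_x$ has integral one. Let $\mathcal K^+$ be the positive part of $\mathcal K_{\bar y}$, normalized to be a probability density. It can be computed from $y$ alone. The next lemma, proved in the Appendix, compares it with $\mathcal K_\mu$, which is affine in each $y_b$.

**Lemma 7.** *Let $B=G^{10}$ with $G$ large, and put $\nu=B^{-1}\big(\sum_b(y_b-\mu)^2\big)^{1/2}$.*

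*(i) $\|\mathcal K_\mu\|_1^2\le4\big(1+(10\nu)^{4B}\big)$.*

*(ii) If $\nu\le1/40$ and $\max_b|y_b-\mu|\le B^{3/5}$, then $\|\mathcal K^+-\mathcal K_\mu\|_1\le Ce^{-G^2/4}$.*

Given the data, draw $Z_0,\dots,Z_{G-1}$ independently, where $Z_a$ has the density $\mathcal K^+$ built from $(Y_{a,b})_b$. Put $w=Z-\mu\mathbf 1$, and identify the set of groups with $\mathbb Z_G$.

For $a\in\mathbb Z_G^p$, let $M_a$ be the average of
$$\tau^{-p}\,E\prod_{l=1}^p\big(X_{i_l}^2-EX_{i_l}^2\big)$$
over tuples lying in $p$ different blocks, with $i_l$ in group $a_l$. Set $M_a=0$ if there is no such tuple. Let $q_p=\frac1{p!}\sum_aM_aH_a$.

**Lemma 8.** *The density of $w$ is within $C(\varepsilon_0+\varepsilon^k)$, in $L^1$, of $\phi_GQ$, where $Q=1+\sum_{p=2}^kq_p$.*

**Proof.** Let $\nu_a$ be the value of $\nu$ in group $a$. Apply (12) with $p=B$ to each group and with $p=G^2$ to each block. By Markov's inequality, the conditions of Lemma 7(ii) hold in all groups outside an event of probability at most $2GBe^{-G^2}$.

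For any $j$ groups, the arithmetic–geometric mean inequality and (12), with $p=4Bj$, give
$$E\prod(10\nu_a)^{4B}\le E\Big(\frac{100}j\sum\nu_a^2\Big)^{2Bj}\le1 .$$
Lemma 7(i) then gives $E\prod_a\|\mathcal K_\mu^{(a)}\|_1^2\le8^G$. Use Lemma 7(ii) off the exceptional event and the Cauchy–Schwarz inequality on it. The density of $w$ is then within $Ce^{-G^2/5}$ of
$$E\prod_a\mathcal K^{(a)}_\mu(\mu+w_a)=\phi_G(w)\Big(1+\sum_{p=1}^{GB}\tilde q_p(w)\Big).$$
Here $\tilde q_p$ is defined like $q_p$, with $X_i^2-f$ in place of $X_i^2-EX_i^2$. The error $e^{-G^2/5}$ is smaller than any power of $n$.

Put $r=L\ell^{-\beta}\le CG^{11\beta}n^{-\beta}$ and $r_0=L(n/2)^{-\alpha}$. Wick's formula writes $E\prod_l(X_{i_l}^2-f)$ as a sum over at most $2^pp!$ pairings. An edge between different indices contributes a factor of size at most $r$. A loop contributes $EX_i^2-f$, of size at most $r_0$. The pairings without loops give $M_a$. Therefore
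$$|M_a|\le p!\,(2r/\tau)^p,\qquad \|q_p\|_2\le(2r\sqrt{pn})^p,\qquad \|\tilde q_p-q_p\|_2\le(2\sqrt{pn})^p\,r_0(r+r_0)^{p-1}.\tag{13}$$
Since $p\le G^{11}$ and $G\asymp\log n$, we have $\sum_p\|\tilde q_p-q_p\|_2\le C\varepsilon_0$ and $\sum_{p>k}\|q_p\|_2\le C\varepsilon^k$. Finally, $q_1=0$. ∎

Lemma 8 already gives the upper bounds up to powers of $\log n$. The next step yields the exact orders.

### 5.2 Reweighting the long-range dependence

Write $u=G^{-1/2}\sum_aw_a$ and $R=Z-\bar Z\mathbf 1$. The vector $R$ is observable. Let $E_0$ denote expectation when $w$ has density $\phi_G$. Under this law, $u$ and $R$ are independent.

For a function $\omega$ on $\mathbb Z_G^p$, put
$$F_\omega=\frac{G^{-p/2}}{p!}\sum_a\omega(a)H_a,\qquad \lambda_p(\omega)=E_0[F_\omega q_p]=\frac{G^{-p/2}}{p!}\sum_a\omega(a)M_a .$$
Then $\|F_\omega\|_2\le\|\omega\|_2$, the latter norm being taken under the uniform probability. Call $\omega$ *degenerate* if its sum in each coordinate vanishes. In that case $F_\omega$ has zero derivative in the direction $\mathbf 1$, so it is a function of $R$.

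Let $\omega^*_p$ be the indicator that the $p$ coordinates are distinct, normalized to have mean one. The function $\omega^\circ=\omega_2^*-1$ is degenerate, and
$$F_{\omega^\circ}=-\frac{|R|^2-(G-1)}{2(G-1)} .$$

We now define weights on $\mathbb Z_G^k$. Set $\omega_{J+1}(a)=1+\sum_{l<l'}\omega^\circ(a_l,a_{l'})$. For $4\le j\le J$, let $m=G2^{-j}$, and let $\chi_j$ indicate that all coordinates are within circular distance $m$ of one another. With $e_l$ the $l$th unit vector, set
$$\omega_j=\omega_k^*-\nabla_1\cdots\nabla_k(\chi_j\omega_k^*),\qquad \nabla_l\omega(a)=\omega(a)-\omega(a+3lm\,e_l).$$

**Lemma 9.** *For $4\le j\le J$, the function $\omega_j-\omega_{j+1}$ is degenerate and has $L^2$ norm at most $C2^{-j/2}$. For $4\le j\le J+1$, we have $|\lambda_k(\omega_j)|\le C2^{33\beta j}\delta_k$.*

**Proof.** All the weights are uniformly bounded. For $j\le J$, the function $\omega_j-\omega_k^*$ is degenerate by construction, and is supported on a fraction $O(2^{-j})$ of the tuples. The function $\omega_{J+1}-\omega_k^*$ is zero for $k=2$. For $k=3$ it is degenerate, because both terms have two-coordinate marginals $\omega_2^*$, and its norm is $O(G^{-1/2})$. This proves the first claim.

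For $j=J+1$, the second claim follows from (13). Let $j\le J$, and consider two coordinates at distance at most $m$. Shifting at least one of them as in $\nabla_l$ changes their difference by $\pm3m$, $\pm6m$ or $\pm9m$. As $G\ge16m$, they are then more than $m$ apart, so that $\chi_j$ vanishes. Expanding the differences shows that $\omega_j(a)=0$ whenever $\chi_j(a)=1$ or two coordinates coincide. Hence
$$|\lambda_k(\omega_j)|\le Cn^{-k/2}\sum\Big|E\prod_{l\le k}(X_{i_l}^2-EX_{i_l}^2)\Big| .$$
The sum is over tuples with all distances at least $n/(8G)$, and some distance at least $2^{-j}n/8$.

For $k=2$ the expectation is twice a squared covariance, and the bound is $C4^{\beta j}\varepsilon^2$. For $k=3$ it is eight times the product of the three covariances, and two of the distances are at least $2^{-j}n/16$. The bound is then
$$Cn^{1/2}(2^j/n)^{2\beta}\sum_{n/(8G)\le i\le n}i^{-\beta}\le C4^{\beta j}\varepsilon^3\Lambda_n .\qquad∎$$

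We implement these weights by adding a noise $\xi$ whose law depends on $R$. Let $\psi$ be the $\mathcal N(0,16)$ density. We need three ingredients.

- Let $A_j(R)$ be a bounded substitute for $F_{\omega_j-\omega_{j+1}}$, as in Section 2. Thus $|A_j|\le C2^{-j/2}$.

- Let $\psi_j(x)=\psi(x)\vartheta(x/j)$, where $\vartheta$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then $|D^k\psi_j|\le Cj^3\psi$ and $\|D^k(\psi_j-\psi)\|_1\le Ce^{-j^2/40}$.

- Let $t(x)=\frac{x^2}{64(G-1)}1\{x^2\le32(G-1)\}$, so that $t\le1/2$. On the hyperplane $\mathbf 1^\perp$, let $\mathcal L_x$ be the density of $\mathcal N(0,(1-t(x))I)$ relative to $\mathcal N(0,I)$. Then $0\le\mathcal L_x\le(1-t(x))^{-(G-1)/2}\le e^{x^2/64}$. Hence $\int\mathcal L_y\psi(y)\,dy\le\sqrt2$.

Given $Z$, draw $\xi$ with density
$$\psi(x)+\frac{\psi(x)}4\Big(\mathcal L_x(R)-\int\mathcal L_y(R)\psi(y)\,dy\Big)+\sum_{j=j_0}^JA_j(R)\,D^k\psi_j(x).\tag{14}$$
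The first two terms sum to at least $\psi/2$. Choose the constant $j_0\ge4$ so that the last sum is at most $\psi/2$ in absolute value. Both corrections integrate to zero, so (14) is a probability density. Our estimator is
$$T=\tau\bar Z+\kappa\,\xi/\sqrt n,\qquad\text{so that}\qquad \sqrt n(T-f)/\kappa=u+\xi .\tag{15}$$

**Proof of the upper bounds in Theorem 1.** Markov kernels contract $L^1$. By Lemma 8, we may therefore compute the law of $u+\xi$ under the signed density $\phi_GQ$.

For fixed $u$, $Q$ is a polynomial of degree at most $3$ in $R$. So (14) may be replaced by its projection on these polynomials. The projection of $\mathcal L_x$ is $1-\frac12t(x)(|R|^2-G+1)$. Hence that of (14) is
$$\psi+F_{\omega^\circ}\tilde\psi+\sum_jF_{\omega_j-\omega_{j+1}}D^k\psi_j,\qquad \tilde\psi=\frac{G-1}4\Big(t-\int t\psi\Big)\psi .$$
Since $D^2\psi=(x^2-16)\psi/256$, we have $\|\tilde\psi-D^2\psi\|_1\le Ce^{-G/2}\le C\varepsilon^3$. We may thus replace $\tilde\psi$ by $D^2\psi$.

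If $\omega$ is degenerate on $\mathbb Z_G^p$, then $F_\omega H_i(u)$ lies in the chaos of order $p+i$. The constant weight $1$ on $\mathbb Z_G^p$ gives $F_1=H_p(u)/p!$. For $k=3$ we also have $uF_{\omega^\circ}=F_{\omega_{J+1}-1}$. Expanding in Hermite polynomials of $u$ gives
$$\begin{aligned}E_0[Q\mid u]&=1+\sum_{p=2}^k\lambda_p(1)H_p(u),\\ E_0[QF_{\omega^\circ}\mid u]&=\lambda_2(\omega^\circ)+1_{\{k=3\}}\,\lambda_3(\omega_{J+1}-1)\,u,\\ E_0[QF_{\omega_j-\omega_{j+1}}\mid u]&=\lambda_k(\omega_j-\omega_{j+1}).\end{aligned}$$

Let $\gamma=\phi*\psi$ be the $\mathcal N(0,17)$ density. Up to an $L^1$ error $C(\varepsilon_0+\varepsilon^k)$, the density of $u+\xi$ is
$$\gamma+1_{\{k=3\}}\lambda_2(\omega_2^*)D^2\gamma+\lambda_k(\omega_{J+1})D^k\gamma+\sum_{j=j_0}^J\lambda_k(\omega_j-\omega_{j+1})\,\phi*D^k\psi_j .$$
By Lemma 9, replacing each $\psi_j$ by $\psi$ costs at most $C\delta_k\sum_j2^{33\beta j}e^{-j^2/40}\le C\delta_k$. The coefficient of $D^k\gamma$ then telescopes to $\lambda_k(\omega_{j_0})=O(\delta_k)$.

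For $k=2$, the density is therefore within $C(\varepsilon_0+\delta_2)$ of $\gamma$. We take the constant $S=\kappa\sqrt{17}$.

For $k=3$, it is within $C(\varepsilon_0+\delta_3)$ of $\gamma+\lambda D^2\gamma$, where $\lambda=\lambda_2(\omega_2^*)=O(G^{22\beta}\varepsilon^2)$ by (13). By the heat equation, this is within $C\lambda^2=o(\varepsilon^3)$ of the $\mathcal N(0,17+2\lambda)$ density. We take $s=\kappa\sqrt{17+2\lambda}$.

Both normalizations are admissible for $K\ge K_0=5\kappa$. ∎

## 6 Application to the sub-fractional Ornstein–Uhlenbeck process

Let $dX_t=-\theta X_t\,dt+dS^H_t$ with $X_0=0$, where $S^H$ is a sub-fractional Brownian motion and $0<H<3/4$. Put $f=H\Gamma(2H)\theta^{-2H}$. Propositions 8 and 9 of [DEV] state that $|E[X_t^2]-f|\le Ct^{2H-2}$ for $t>0$, and that $|E[X_sX_t]|\le C|t-s|^{2H-2}$ for large $|t-s|$. At integer times, (A1) and (A2) thus hold with $\alpha=\beta=2-2H$ and some $L$. Section 5 gives the following.

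**Corollary 10.** *Suppose that $H$ and such a bound $L$ are known, and that $f\in[1,2]$. The estimator (15) with $k=2$ satisfies*
$$d_{TV}\Big(\frac{\sqrt n(T-f)}{\kappa\sqrt{17}},N\Big)\le Cn^{2H-3/2}.$$

For $H<1/2$ this is of smaller order than the Wasserstein bound $n^{-1/2}$ obtained for $\hat f_n$ in [DEV]. The normalization does not involve $\theta$. Our lower bounds concern the whole class $\mathcal G(\alpha,\beta)$, and we do not claim them for this one-parameter family.

## 7 Appendix

**Proof of Lemma 7.** *Moving the center.* Since $U_p'=-pU_{p-1}$, the derivative of $\mathcal K_x$ telescopes:
$$\partial_x\mathcal K_x(z)=\frac{U_B(x)}{B!}\,(D^{B+1}\phi)(z-x).$$
For $x$ between $\bar y$ and $\mu$ we have $\sum(y_b-x)^2\le B^2\nu^2$, and hence $|U_B(x)|\le(B\nu^2)^{B/2}$. Also $|\bar y-\mu|\le\sqrt B\,\nu$ and $B!\ge(B/e)^B$. Therefore
$$\|\mathcal K_{\bar y}-\mathcal K_\mu\|_1\le(B+1)\,\nu\,(\sqrt e\,\nu)^B\le(5\nu)^{B+1}.\tag{16}$$

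*The coefficients.* Put $d_b=(y_b-\bar y)/B$ and $V^2=\sum d_b^2\le\nu^2$. As $\sum d_b=0$, the arithmetic–geometric mean inequality gives, for complex $z$,
$$\Big|\prod_b(1+zd_b)\Big|\le(1+|z|^2V^2/B)^{B/2}\le e^{|z|^2V^2/2}.\tag{17}$$
By Cauchy's estimate, the elementary symmetric polynomials satisfy $|e_p(d)|\le(eV^2/p)^{p/2}$. Bounds of this type are known; see [GY]. Now
$$\frac{U_p(\bar y)}{p!}=e_p(d)\,\frac{B^p(B-p)!}{B!},\qquad \frac{B^p(B-p)!}{B!}\le\frac{p^p}{p!}\le e^p .$$
Thus
$$|U_p(\bar y)|\le\sqrt{p!}\,(5V)^p.\tag{18}$$
With (16), this gives
$$\|\mathcal K_\mu\|_1\le\sum_{p\le B+1}(5\nu)^p\le2\max(1,10\nu)^{2B},$$
which proves (i).

*The generating function.* Assume the conditions of (ii). Then $V\le1/40$ and $\max|d_b|\le2G^{-4}$. Set
$$F(z)=e^{V^2z^2/2}\sum_{p=0}^B\frac{U_p(\bar y)}{p!}z^p .$$
By (18) and the inequality $\sum a^p/\sqrt{p!}\le\sqrt2\,e^{a^2}$, we have $|F(z)|\le2e^{|z|^2/60}$ everywhere. We claim that
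$$F(z)=1+O(1/G)\qquad\text{for }|z|\le2G.\tag{19}$$

Let $g>0$ have the gamma density $B^{B+1}g^Be^{-Bg}/B!$, which is at most $B(ge^{1-g})^B$. Then $Eg^{-p}=B^p(B-p)!/B!$ for $p\le B$, so
$$F(z)=E\Big[e^{V^2z^2/2}\prod_b(1+zd_b/g)\Big].$$
If $|g-1|\le G^{-3}$, the logarithm of the integrand is
$$\tfrac12V^2z^2(1-g^{-2})+O\big(|z|^3V^2\max|d_b|\big)=O(1/G).$$

By (17), both the probability and the contribution of the complementary event are at most
$$Be^{G^2}\int_{g>0,\ |g-1|>G^{-3}}\big[(g^2+G^{-8})e^{2-2g}\big]^{B/2}\,dg .$$
On this range the bracket is at most $1-\frac12G^{-6}+e^2G^{-8}\le1-\frac14G^{-6}$. Its integral is bounded by a constant. The whole expression is therefore at most $CBe^{G^2-G^4/8}$, which proves (19).

*Positivity.* Let $v=1-V^2$. By Fourier inversion and a shift of the contour to $\operatorname{Re}z=x/v$,
$$\mathcal K_{\bar y}(\bar y+x)=\frac1{2\pi i}\int_{i\mathbb R}F(z)e^{vz^2/2-zx}\,dz=\frac{e^{-x^2/(2v)}}{\sqrt{2\pi v}}\;E\,F\Big(\frac xv+\frac{iN}{\sqrt v}\Big).$$
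Let $|x|\le G$. When $|N|\le G$, the argument of $F$ has modulus at most $2G$, and (19) applies. When $|N|>G$, we have $|F|\le2e^{N^2/15}$. The expectation is real and equals $1+O(1/G)$. Hence $\mathcal K_{\bar y}>0$ on $[\bar y-G,\bar y+G]$.

By (18), the function $\mathcal K_{\bar y}(\bar y+\cdot)/\phi$ has norm at most $2$ in $L^2(\phi)$. The negative part of $\mathcal K_{\bar y}$ therefore has mass at most $2P(|N|>G)^{1/2}\le2e^{-G^2/4}$. It follows that $\|\mathcal K^+-\mathcal K_{\bar y}\|_1\le4e^{-G^2/4}$. Together with (16), this proves (ii). ∎

## References

[BBNP] H. Biermé, A. Bonami, I. Nourdin, G. Peccati. Optimal Berry–Esseen rates on the Wiener space: the barrier of third and fourth cumulants. *ALEA* 9 (2012).

[CLZ] Z.-J. Cai, C. Lu, Z.-S. Zhang. Sharp Berry–Esseen bounds for weakly dependent sums under Bartlett studentization. arXiv:2612.05957.

[DEV] S. Douissi, K. Es-Sebaiy, F. G. Viens. Berry–Esséen bounds for parameter estimation of general Gaussian processes. arXiv:1706.02420.

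[EV] K. Es-Sebaiy, F. G. Viens. Optimal rates for parameter estimation of stationary Gaussian processes. arXiv:1603.04542.

[GL] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995).

[GY] P. Gopalan, A. Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomials with applications. Preprint (2014).

[H] P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.* 17 (1946).

[HJ] P. Hall, B.-Y. Jing. Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23 (1995), 363–375.

[IS] Yu. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[JW] M. Jirak, W. B. Wu. Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence. arXiv:2612.09246.

[LBP] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

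[NP12] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[NP15] I. Nourdin, G. Peccati. The optimal fourth moment theorem. *Proc. Amer. Math. Soc.* 143 (2015).

[NV] L. Neufcourt, F. G. Viens. A third-moment theorem and precise asymptotics for variations of stationary Gaussian sequences. arXiv:1603.00365.

[PR] D. N. Politis, J. P. Romano. Bias-corrected nonparametric spectral estimation. *J. Time Ser. Anal.* 16 (1995).

[TLYYC] Z. Tang, Y. Li, H. Yang, H. Yi, Y. Chen. Berry–Esséen bound for the moment estimation of the fractional Ornstein–Uhlenbeck model under fixed step size discrete observations. arXiv:2504.02482.
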